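# The Critical Angle for Factor Adjusted Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Tang, Jana and Fan for factor adjusted spectral clustering (FASC) requires the factor loadings to be almost perpendicular to the centroids. We determine how far this requirement can be relaxed. We consider $n$ observations in dimension $d$, sub-Gaussian factors with mean zero in every cluster, and noise level $\sigma\to0$, with $d+\sigma^{-2}=o(n)$. Each factor carries at least $\rho>1$ times the between-cluster variance. For two balanced clusters, the minimax mislabeling rate jumps when the cosine between loadings and centroids reaches $(\sqrt\rho-1/\sqrt\rho)/\kappa_*$. The explicit constant $\kappa_*$ measures how differently the factors may be skewed in the two clusters. Below this value the rate is exponentially small, and an algorithm built on one linear program attains its exact exponent. At and above it, two different labelings can generate the same data, and we compute the positive limit of the rate. Factors independent of the labels have no critical angle, although FASC itself still needs near perpendicularity. For any fixed number of clusters with within-cluster factor covariances bounded below, we obtain upper and lower thresholds of the same order.

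## 1 Introduction

### 1.1 Overview

High-dimensional measurements are often driven by common factors that vary more than the clusters do. The leading principal components then describe the factors, and ordinary spectral clustering fails. Tang, Jana and Fan (2024), abbreviated TJF below, proposed to remove those components and cluster what remains. They proved that this method, FASC, has an exponentially small mislabeling rate.

Their theorem has two geometric requirements. The factors must dominate, with at least three times the between-cluster variance. The loadings must also be almost perpendicular to the centroids. For factors of bounded strength, the cosine between the two spaces must be $O(\sigma\vee1/\sqrt{\log n})$. Thus the requirement becomes stricter as the data become cleaner. TJF leave the best possible assumptions open.

A two-dimensional example shows what can go wrong at a fixed angle. Let $y,y'$ be uniform random signs that disagree with probability $1/10$, and observe
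$$x=\big(y+y',\;7(y-y')\big)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_2).$$
Given $y$, the variable $f=(y'-0.8y)/0.6$ is bounded, with mean zero and variance one. Define $f'$ by exchanging $y$ and $y'$. Then
$$x=y\,(1.8,\,1.4)+f\,(0.6,\,-4.2)+\varepsilon=y'\,(1.8,\,-1.4)+f'\,(0.6,\,4.2)+\varepsilon .$$
Both expressions are factor mixture models, with variance ratio about $3.46$ and cosine about $0.50$. Every procedure mislabels about $5\%$ of the points or more in one of them, however small $\sigma$ is.

We prove that this example is exactly critical. Keep the variance ratio and the bound on the skewness of the factor, and reduce the cosine by any fixed amount. The minimax error then becomes exponentially small. In the regime $\sigma\to0$, $d+\sigma^{-2}=o(n)$, our results are as follows.

- For two balanced clusters, we find the critical cosine, the exact error exponent below it, and the exact limiting error at and above it (Theorem 1). The upper bounds use polynomial-time algorithms and allow a growing number of factors.
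- For a bounded number of factors independent of the labels, as in TJF, any fixed cosine below one and any fixed variance ratio above one suffice. This holds for any fixed number of clusters. When the factor law depends on the cluster, with within-cluster covariances at least $I/2$, we find the order of the threshold (Theorem 2).

We also show that FASC cannot attain these guarantees. Its perpendicularity condition is necessary even for one independent Gaussian factor (Proposition 4).

Section 2 sets up the model, Section 3 gives the algorithms, and Section 4 states the results. Section 5 sketches the main argument. Complete proofs are in Appendices A and B.

### 1.2 Related works

Löffler, Zhang and Zhou (2021) proved that spectral clustering is optimal for isotropic Gaussian mixtures. Chen and Zhang (2021) and Huang and Gu (2025) derived sharp exponents for anisotropic mixtures with well-conditioned covariances. Davis, Díaz and Wang (2021) allow two Gaussians with an arbitrary common covariance. They attain the Bayes exponent by an integer program when $n\gg d\log n$, and in polynomial time when $n$ exceeds $d^2$ up to logarithms. The obstruction studied here is therefore absent from the Gaussian model.

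The closest later work is Liu, Yu, Zhao and Zhou (2026). They obtain consistent clustering without dominance or near perpendicularity, and they allow $d>n$. They assume a fixed number of factors, independent of the labels, and a polynomially growing separation. They also exclude finitely supported factors, observing that these can be confused with clusters. We retain dominance and take $d=o(n)$. In exchange, we allow discrete and cluster-dependent factor laws and slowly growing separation, and we obtain matching lower bounds. We know of no earlier determination of the admissible angle.

Several of our tools are borrowed. Minimizing a peak value under a linear constraint is an idea from blind equalization (Vembu, Verdú, Kennedy and Sethares, 1994). It reappears in anchored phase retrieval (Bahmani and Romberg, 2017; Goldstein and Studer, 2018). Our softened peak is the tail average of Rockafellar and Uryasev (2000). Joint regression and $K$-means, used in one variant, follows Bonhomme and Manresa (2015). Lemma 5 is a relative form of the $\tan2\theta$ theorem of Davis and Kahan (1970). Lemma 6 uses the classical interpolation method for moment problems (Karlin and Studden, 1966).

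## 2 Problem setup

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. On $\mathbb R^n$, put $\langle\xi,\xi'\rangle_n=\xi^\top\xi'/n$ and $\|\xi\|_n=\|\xi\|/\sqrt n$. The *peak norm* $\|\xi\|_{(\alpha)}$ is the average of the $\lceil\alpha n\rceil$ largest values of $|\xi_i|$. It satisfies
$$\|\xi\|_{(\alpha)}\le\min\{\|\xi\|_\infty,\ \alpha^{-1/2}\|\xi\|_n\}.$$
A random vector $\xi$ belongs to $\mathsf{SG}(s^2)$ if $\mathbb Ee^{v^\top\xi}\le e^{s^2\|v\|^2/2}$ for all $v$. This forces $\mathbb E\xi=0$. The standard normal distribution function is $\Phi$. Constants $c,C$ may change between lines.

### 2.2 Mixture model with factor structure

We observe
$$x_i=\mu_{y_i}+Bf_i+\varepsilon_i\in\mathbb R^d,\qquad y_i\in[K],\quad B\in\mathbb R^{d\times r},\quad i\in[n].$$
Let $U$ and $M$ be orthonormal bases of the column space of $B$ and of the span of the centroids.

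**Assumption 1 (Distributions).** The triples $(y_i,f_i,\varepsilon_i)$ are independent, and the pairs $(y_i,f_i)$ have a common law.

(a) $\mathbb P(y=j)=p_j\ge p>0$, $\mathbb E\mu_y=0$, and the centroids are at least $c_0>0$ apart. The matrix $\mathbb E\mu_y\mu_y^\top$ has rank $k$, largest eigenvalue $1$, and smallest nonzero eigenvalue at least $c_0$.

(b) Given $y$, we have $f\in\mathsf{SG}(\nu^2)$. Also $\mathbb Eff^\top=I_r$, so that $\nu\ge1$.

(c) Given $(y_i,f_i)$, we have $\varepsilon_i\in\mathsf{SG}(\sigma^2)$.

**Assumption 2 (Loadings).** $\sigma_{\min}(B)^2\ge\rho$ and $\|U^\top M\|\le\eta$, where $\rho>1$ and $0<\eta<1$.

**Assumption 3 (Regime).** The numbers $K,p,c_0,\nu,\rho,\eta$ are fixed. As $n\to\infty$, we have $\sigma\to0$ and $d+\sigma^{-2}=o(n)$. The integers $K$, $k$ and $r\in[1,d-k]$ are known.

**Remark 1.** The eigenvalue $1$ only fixes the scale. No upper bound is placed on $\|B\|$. The factors have mean zero in every cluster, but their law may otherwise depend on the cluster. TJF do not list independence of $f$ and $y$ among their assumptions, though their proof uses it. We treat both cases.

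Two derived numbers appear throughout. The *leakage* $\tau\in(0,1)$ and the number $t(\nu)\ge0$ are defined by
$$\frac1\tau-\tau=\frac{\sqrt\rho-1/\sqrt\rho}{\eta},\qquad\qquad \frac{\sinh 2t(\nu)}{2t(\nu)}=\nu^2, \tag{1}$$
with $t(1)=0$. Lemma 5 shows that $\tau$ bounds the amount of factor left in the data after the FASC adjustment.

**Mislabeling rate.** The loss is
$$\mathcal M(\hat y,y)=\frac1n\min_{\pi\in S_K}\big|\{i:\hat y_i\ne\pi(y_i)\}\big|.$$
Procedures may be randomized. All $o(1)$ terms are uniform over the models considered.

## 3 Method: peak adjusted spectral clustering

FASC keeps the principal components numbered $r+1,\dots,r+k$. At a fixed angle, their scores still contain a fixed amount of factor. Least squares regression on the first $r$ scores cannot remove it, because the two sets of scores are orthogonal. We regress in the peak norm instead.

**Algorithm 1 (Peak adjusted spectral clustering).** The inputs are the data, $K,k,r$, and $\alpha\in(0,1)$. Split the data into two halves. Carry out the following on each half, whose data matrix $X$ has rows $x_i^\top$.

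1. Let $\hat F$ contain the first $r$ left singular vectors of $X$, and $\hat Z$ the next $k$. Scale each column to have mean square one.
2. For each column $\hat Z_a$, choose $\gamma_a\in\mathbb R^r$ minimizing $\|\hat Z_a-\hat F\gamma_a\|_{(\alpha)}$. Put $\Gamma=(\gamma_1,\dots,\gamma_k)$.
3. Apply a constant-factor approximation to $K$-means to the rows of $\hat Z-\hat F\Gamma$. Assign each row to its nearest center.
4. Subtract from each $x_i$ the mean of its assigned cluster. Let $\hat P$ be the projection that removes the first $r$ principal directions of these residuals. Let $\hat\mu_j$ be the mean of $\hat Px_i$ over assigned cluster $j$.
5. Give each point $x$ of the other half the label $j$ minimizing $\|\hat Px-\hat\mu_j\|$.

Finally, align the labels of the two halves by matching their vectors $\hat\mu_j$.

**Remark 2.** Step 2 is a linear program, since
$$\|\xi\|_{(\alpha)}=\min_s\Big\{s+\lceil\alpha n\rceil^{-1}\sum_i(|\xi_i|-s)_+\Big\}.$$
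For bounded $r$, the following replacement also takes polynomial time.

*Step 2′.* Run Step 3 for every $\Gamma$ in an $n^{-1/2}$-net of $\{\Gamma:\|\Gamma\|\le1\}$, and keep the one with the smallest $K$-means cost.

Above the critical angle the factor cannot be removed. For two clusters it is then optimal to round the FASC score at random.

**Algorithm 2 (Randomized rounding).** The input includes a level $h\in(0,1)$.

1. Compute $\hat Z\in\mathbb R^n$ from the whole sample, with $k=1$.
2. Find the point $m$ of smallest norm in $\{m\in[-1,1]^n:\langle\hat Z,m\rangle_n\ge h\}$. Put $m=0$ if this set is empty.
3. Output independent signs $\hat y_i$ with means $m_i$.

## 4 Theory

### 4.1 Main results

First consider two balanced clusters, so that $y=\pm1$ with equal probability, $\mu_y=y\mu$ and $\|\mu\|=1$. Fix $\kappa\in[0,\infty]$. Let $\mathcal P_n$ be the class of these models that satisfy Assumptions 1 and 2 and
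$$\big|\mathbb E[y\,(v^\top f)^3]\big|\le\kappa\qquad\text{for all unit }v\in\mathbb R^r. \tag{2}$$
The left side is half the difference between the third moments in the two clusters. Independent factors satisfy (2) with $\kappa=0$, while $\kappa=\infty$ imposes nothing. Define
$$\mathcal R_n=\inf_{\hat y}\sup_{\mathcal P_n}\mathbb E\,\mathcal M(\hat y,y),\qquad \kappa_*=\min\{\kappa,\,2\sinh t(\nu)\},\qquad \eta_*=\frac{\sqrt\rho-1/\sqrt\rho}{\kappa_*},$$
with $\eta_*=\infty$ if $\kappa_*=0$.

**Theorem 1 (Two balanced clusters).** *Let Assumption 3 hold.*

*(a) If $\eta<\eta_*$, then*
$$\mathcal R_n=\exp\Big(-(1+o(1))\frac{1-\eta^2}{2\sigma^2}\Big).$$
*Algorithm 1 attains this rate for every sufficiently small constant $\alpha$.*

*(b) If $\eta\ge\eta_*$, then*
$$\mathcal R_n\longrightarrow\frac{\tau^2}{2(1+\tau^2)}=\frac14\Big(1-\frac{\rho-1}{\sqrt{(\rho-1)^2+4\rho\eta^2}}\Big).$$
*The asymptotic worst-case risk of Algorithm 2 approaches this limit as $h\uparrow(1+\tau^2)^{-1/2}$.*

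For example, take $\rho=3$, $\nu^2=2$ and $\kappa=\infty$. Then $\eta_*\approx0.438$, and at this value the minimax error jumps from exponentially small to about $5.1\%$. The exponent in (a) is the Bayes exponent of a Gaussian model with known parameters. Below the threshold, ignorance of the loadings and of the factor law therefore costs nothing in the exponent.

**Remark 3.** The lower bound in (b) uses Gaussian noise and factors with covariance $I_r$ in both clusters. Requiring the factors to have a smooth positive density does not remove it. Indeed, we can move part of the noise into the factor. Replace $f$ by $(f+\delta g)/\sqrt{1+\delta^2}$ and $B$ by $\sqrt{1+\delta^2}B$, where $g$ is standard Gaussian and $\delta=\sigma/\sqrt\rho$, and reduce the noise covariance by $\delta^2BB^\top$. The law of the data is unchanged, and the model stays in $\mathcal P_n$.

For general $K$, put $\Delta=\min_{j\ne l}\|(I-UU^\top)(\mu_j-\mu_l)\|$ and consider the bound
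$$\mathbb E\,\mathcal M(\hat y,y)\le\exp\Big(-(1-o(1))\frac{\Delta^2}{8\sigma^2}\Big). \tag{3}$$

**Theorem 2 (General clusters).** *Let Assumptions 1–3 hold.*

*(a) If $f$ is independent of $y$ and $r$ is bounded, Algorithm 1 with Step 2′ satisfies (3).*

*(b) Suppose that $\operatorname{Cov}(f\mid y=j)\succeq I_r/2$ for all $j$, and that $\tau<\sqrt{p/2}\,e^{-t(\sqrt2\nu)}$. Then Algorithm 1 satisfies (3) for every sufficiently small constant $\alpha$.*

*(c) There is an absolute constant $C$ with the following property. Let $r=k=K-1$ and $p\nu^2\tau^2\log(e/\tau)\ge C$. For any weights $p_j\ge p$, there are two models satisfying Assumptions 1 and 2 and the covariance condition in (b), such that every procedure has*
$$\mathbb E\,\mathcal M(\hat y,y)\ge\frac{\tau^2}{1+\tau^2}\Big(1-\sum_jp_j^2\Big)-o(1)$$
*in one of them.*

For fixed $p$ and large $\nu$, the thresholds for $\tau$ in (b) and (c) both have order $1/(\nu\sqrt{\log\nu})$.

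### 4.2 Implications for independent factors

Write $\overline{\mathsf{SNR}}=\min_{j\ne l}\|\mu_j-\mu_l\|^2/\sigma^2$. Since $\Delta^2/\sigma^2\ge(1-\eta^2)\overline{\mathsf{SNR}}$, Theorem 2(a) and Markov's inequality give the following.

**Corollary 3.** *Let Assumptions 1–3 hold, with a bounded number of factors independent of the labels. A polynomial-time algorithm has expected mislabeling rate at most $\exp\{-(1-o(1))(1-\eta^2)\overline{\mathsf{SNR}}/8\}$. It recovers all labels with probability tending to one if $(1-\eta^2)\overline{\mathsf{SNR}}\ge(8+\delta)\log n$ for a fixed $\delta>0$.*

This covers weak, pervasive and disproportionate loadings together. For the last class, TJF require $n\gtrsim d^3\log^3n$, whereas the only restriction on the dimension here is $d=o(n)$.

The condition $\rho>1$ cannot be relaxed. At $\rho=1$, place an independent sign label and sign factor on two perpendicular unit vectors. Their roles can be exchanged.

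### 4.3 Implications for FASC

We take the $2$-means step of FASC to assign each point to its nearer center.

**Proposition 4.** *Consider two balanced clusters, one independent standard Gaussian factor, and $\mathcal N(0,\sigma^2I_d)$ noise. Let Assumption 2 hold with equalities, fix $\sigma>0$, and let $d=o(n)$. Then FASC with $r=k=1$ satisfies*
$$\liminf_{n\to\infty}\mathbb E\,\mathcal M(\hat y,y)\ge\Phi(-1/\tau)\ge\Phi(-2\sqrt\rho/\eta).$$

This lower bound does not depend on $\sigma$. FASC can therefore have error $e^{-c/\sigma^2}$ for all large $n$ only if $\eta/\sqrt\rho=O(\sigma)$. This is the perpendicularity condition of TJF for one factor. Relaxing it requires a different algorithm.

## 5 Proof sketch of Theorem 1

Ignore the noise and the sampling error.

**First phase (what FASC leaves behind).** The FASC score is proportional to $y-T^\top f$, where $\|T\|\le\tau$. Adding combinations of the first $r$ scores produces exactly the variables
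$$(1+T^\top v)\,y+v^\top f,\qquad v\in\mathbb R^r.$$
We want to select $v=0$.

**Second phase (minimizing the peak).** The peak at $v=0$ equals one. Suppose that $y\,v^\top f$ exceeds $\beta\|v\|$ with positive probability, for every $v\neq0$. Then the peak at $v$ is at least $1+(\beta-\tau)\|v\|$. Peak regression thus succeeds when $\beta>\tau$.

A variable with mean zero and variance one that never exceeds $\beta$ has third moment at most $\beta-1/\beta$. Hence the condition $1/\tau-\tau>\kappa$ is sufficient. An exponential moment gives the other term in $\kappa_*$.

**Why the threshold is sharp.** Both moment inequalities are equalities for the law on the two points $\beta$ and $-1/\beta$. When $\beta=\tau$, this law creates a second sign-valued linear function of the data, which is as close to the FASC score as $y$ is. It defines a second valid labeling.

## 6 Conclusion

FASC needs near perpendicularity, but the clustering problem tolerates a fixed angle. For two balanced clusters in the regime of Assumption 3, we have found the exact boundary and the minimax behavior on both sides of it. For unequal weights or more clusters with cluster-dependent factors, we have determined only its order. The exact constant in those cases remains open, as does a data-driven choice of $\alpha$.

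## Appendix A: Proof details

Write $\mu_j=Nz_j$, where $z_j\in\mathbb R^k$, $\mathbb Ez_yz_y^\top=I_k$ and $\|N\|=1$. Then $\|z_j-z_l\|\ge c_0$ for $j\ne l$, and $L:=\max_j\|z_j\|\le p^{-1/2}$. For two balanced clusters, $z_y=y$ and $L=1$. Put $A=(N,B)$ and $G=A^\top A$.

The proofs rest on two lemmas, which are proved in Appendix B.

**Lemma 5.** *The matrix $G$ has $k$ eigenvalues in $[(1-\eta)c_0,1]$ and $r$ eigenvalues in $[\rho,\infty)$. The corresponding eigenspaces are*
$$\mathcal G_-=\{(g,-Tg):g\in\mathbb R^k\},\qquad \mathcal G_+=\{(T^\top v,v):v\in\mathbb R^r\},$$
*where $\|T\|\le\tau$. If $r=k=1$ and Assumption 2 holds with equalities, then $\|T\|=\tau$.*

**Lemma 6.** *Let $\beta\in(0,1)$ satisfy $1/\beta-\beta>\min\{\kappa,2\sinh t(\nu)\}$. There is $\pi_0=\pi_0(\beta,\kappa,\nu)>0$ such that $\mathbb P(\xi>\beta)\ge\pi_0$ whenever $\xi\in\mathsf{SG}(\nu^2)$, $\mathbb E\xi^2=1$ and $|\mathbb E\xi^3|\le\kappa$.*

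### A.1 Upper bounds for Algorithm 1

We prove (3) under the following condition: there are constants $\beta>L\tau$ and $\pi_0>0$ such that
$$\mathbb P\big(|g^\top z_y+v^\top f|\ge|g|_*+\beta\|v\|\big)\ge\pi_0\quad\text{for all }g,v,\qquad\text{where }|g|_*=\max_j|g^\top z_j|. \tag{4}$$
We take $\alpha\le\pi_0/2$.

In Theorem 1(a), the hypothesis says that $1/\tau-\tau>\kappa_*$. Choose $\beta\in(\tau,1)$ with $1/\beta-\beta>\kappa_*$. Let $s=\pm1$ be the sign of $g$. Then $|gy+v^\top f|\ge|g|+s\,y\,v^\top f$. Lemma 6, applied to $s\,y\,v^\top f/\|v\|$, gives (4). The case $v=0$ is immediate.

In Theorem 2(b), condition on a cluster $j$ attaining $|g|_*$, and let $s$ be the sign of $g^\top z_j$. The variable $s\,v^\top f$ has conditional variance at least $\|v\|^2/2$, and its standardization lies in $\mathsf{SG}(2\nu^2)$. Lemma 6 with $\kappa=\infty$ gives (4) for every positive $\beta<e^{-t(\sqrt2\nu)}/\sqrt2$. By hypothesis, this upper limit exceeds $L\tau$.

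**The good event.** We analyze one half of the data and call its size $n$. Write
$$X=HA^\top+E,\qquad H=(Z,F),$$
where $Z,F,E$ have rows $z_{y_i}^\top,f_i^\top,\varepsilon_i^\top$. Let $\omega_i\in\mathbb R^{K+r+d}$ consist of the indicator vector of $y_i$, the vector $f_i$, and the vector $\varepsilon_i/\sigma$. These vectors are independent and have bounded sub-Gaussian norms.

Choose $\ell$ with $d+\sigma^{-2}=o(\ell)$ and $\ell=o(n)$. With probability at least $1-Ce^{-\ell}$, the following hold.

- **(E1)** $\big\|n^{-1}\sum_i(\omega_i\omega_i^\top-\mathbb E\omega_i\omega_i^\top)\big\|\le C\sqrt{\ell/n}$.
- **(E2)** $\big\|\sum_{i\in S}\omega_i\omega_i^\top\big\|\le C\big(|S|\log(en/|S|)+\ell\big)$ for all nonempty $S\subseteq[n]$.
- **(E3)** The empirical and true laws of $(z_y,f)$ differ by at most $C\sqrt{\ell/n}$ on every half-space.

The first two follow from Bernstein's inequality on a net of the sphere, with a union bound over $S$ for the second. The third is the VC inequality combined with bounded differences. See Vershynin (2018, Chapters 4 and 8).

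We work on this event. By (E1), cluster $j$ has $n(p_j+o(1))$ points, the within-cluster means of the $f_i$ are $o(1)$, and
$$W:=H^\top H/n=I+o(1),\qquad\|E\|=O(\sigma\sqrt n),\qquad\|E^\top F\|=o(\sigma n). \tag{5}$$

**Step 1: the principal components.** Let $s_1\ge s_2\ge\cdots$ be the singular values of $X/\sqrt n$. Lemma 5 and (5) give $s_r\ge\sqrt\rho-o(1)$, $s_{r+1}\le1+o(1)$ and $s_{r+k}\ge c$.

Each $\xi$ in the span of $(\hat F,\hat Z)$ equals $Xw$ for a unique $w$ in the span of the first $r+k$ right singular vectors. Define $J\xi=A^\top w$. Then
$$\xi=HJ\xi+Ew,\qquad\|w\|\le C\|\xi\|_n,\qquad\|J\xi\|=(1+o(1))\|\xi\|_n. \tag{6}$$
Thus $J$ is a linear bijection onto $\mathbb R^{k+r}$ that preserves angles up to $o(1)$.

We use the perturbation bounds of Wedin (1972) and Davis and Kahan (1970): across a spectral gap bounded below, a perturbation of norm $\delta$ moves the singular space or eigenspace by an angle $O(\delta)$. The span of $\hat F$ is therefore within $O(\sigma)$ of the leading $r$-dimensional left singular space of $HA^\top$. That space is $HW^{-1/2}\mathcal G'$, where $\mathcal G'$ is the eigenspace of the $r$ smallest eigenvalues of
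$$W^{-1/2}G^{-1}W^{-1/2}=G^{-1}+o(1).$$
The matrix $G^{-1}$ has bounded norm and a gap of at least $1-1/\rho$, whatever the size of $\|B\|$. Hence $\mathcal G'$ is within $o(1)$ of $\mathcal G_+$. It follows that
$$J(\operatorname{span}\hat F)\ \text{and}\ J(\operatorname{span}\hat Z)\ \text{are within angle }o(1)\text{ of }\mathcal G_+\text{ and }\mathcal G_-,\text{ respectively.} \tag{7}$$
In particular, $J(\operatorname{span}\hat F)=\{(\hat T^\top v,v):v\in\mathbb R^r\}$ with $\|\hat T\|\le\tau+o(1)$.

**Step 2: peak regression.** There is consequently a $k\times k$ matrix $R$, with $\|R\|\le C$, such that for every $g\in\mathbb R^k$,
$$\{J(\hat Zg-\hat F\gamma):\gamma\in\mathbb R^r\}=\{(Rg+\hat T^\top v,\,v):v\in\mathbb R^r\}. \tag{8}$$
Since $\|\hat Zg-\hat F\gamma\|_n\ge\|g\|$, taking $v=0$ shows that $\sigma_{\min}(R)\ge1-o(1)$.

Fix a coordinate vector $g$, and let $\xi(v)$ be the residual corresponding to $v$ in (8). By (4) and (E3),
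$$\|Zg'+Fv\|_{(\alpha)}\ge|g'|_*+\beta\|v\|\qquad\text{for all }g',v.$$
Together with (5), (6) and $|\hat T^\top v|_*\le L\|\hat T\|\|v\|$, this yields
$$\|\xi(v)\|_{(\alpha)}\ge|Rg|_*+(\beta-L\|\hat T\|)\|v\|-C\sigma(1+\|v\|).$$
On the other hand, $\|\xi(0)\|_{(\alpha)}\le|Rg|_*+C\sigma$. Since $\beta>L\tau$, every minimizer has $\|v\|=O(\sigma)$. By (6), the rows of $\hat Z-\hat F\Gamma$ therefore have the form
$$R^\top z_{y_i}+D\omega_i,\qquad\text{with }\sigma_{\min}(R)\ge c\text{ and }\|D\|=O(\sigma). \tag{9}$$

**Step 3: provisional labels.** The points $R^\top z_j$ are separated by a constant, and as centers they have $K$-means cost $O(\sigma^2n)$. The fitted centers also have cost $O(\sigma^2n)$. Every cluster has at least $cn$ points, so the triangle inequality places a fitted center within $O(\sigma)$ of each $R^\top z_j$. This matches the two sets of centers.

Let $S$ be the set of mislabeled points under this matching. Each $i\in S$ has $\|D\omega_i\|\ge c$. Since $D$ has only $k$ rows,
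$$|S|\le C\sigma^2\Big\|\sum_{i\in S}\omega_i\omega_i^\top\Big\|.$$
First (E1) gives $|S|=O(\sigma^2n)=o(n)$. Then (E2) shows that the norm on the right is $o(n)$. Hence $|S|=o(\sigma^2n)$.

**Step 4: the refined factor space.** Let $\Pi$ project $\mathbb R^n$ onto the vectors that are constant on the provisional clusters. The centered data matrix is
$$\tilde X=\tilde FB^\top+\tilde E,\qquad\tilde F=(I-\Pi)F,\qquad\tilde E=(I-\Pi)(E+ZN^\top).$$
Step 3 gives $\|(I-\Pi)Z\|\le C\sqrt{|S|}=o(\sigma\sqrt n)$. Changing the labels in $S$ moves each within-cluster mean of the $f_i$ by $O(\sqrt{|S|/n})$, so $\|\Pi F\|=o(\sqrt n)$. With (5), we obtain
$$\tilde F^\top\tilde F/n=I+o(1),\qquad\|\tilde E\|=O(\sigma\sqrt n),\qquad\|\tilde F^\top\tilde E\|=o(\sigma n).$$

Let $\hat Q$ be the projection that removes the first $r$ left singular vectors of $\tilde X$. Then $\hat Q\tilde X=\tilde X\hat P$, and this matrix has norm at most $\|\tilde E\|$. Since $\sigma_{\min}(B)\ge1$,
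$$\|\hat Q\tilde F\|\le\|\hat Q\tilde FB^\top\|\le2\|\tilde E\|.$$
Therefore
$$\tilde F^\top\tilde F\,B^\top\hat P=(\hat Q\tilde F)^\top\hat Q\tilde X-\tilde F^\top\tilde E\hat P=O(\sigma^2n)+o(\sigma n),$$
and so $\|\hat PB\|=o(\sigma)$. The projections $\hat P$ and $P=I-UU^\top$ have the same rank, which gives $\|\hat P-P\|=o(\sigma)$. It follows that $\hat\mu_j=P\mu_j+o(1)$.

**Step 5: final labels.** Condition on this half of the data. A point of cluster $j$ in the other half satisfies
$$\hat Px=\hat\mu_j+o(1)+\hat P(Bf+\varepsilon),\qquad \hat P(Bf+\varepsilon)\in\mathsf{SG}\big(\nu^2\|\hat PB\|^2+\sigma^2\big).$$
The parameter on the right is $(1+o(1))\sigma^2$. Also $c_0\sqrt{1-\eta^2}\le\Delta\le2L$. The Chernoff bound in the direction $\hat\mu_l-\hat\mu_j$ bounds the probability of preferring $l$ to $j$ by $\exp\{-(1-o(1))\Delta^2/(8\sigma^2)\}$.

When both halves satisfy the good event, their centroids are matched correctly. The factor $K$ and the failure probability $Ce^{-\ell}$ are absorbed in the exponent. This proves Theorem 2(b). It also proves the upper bound in Theorem 1(a), where $\Delta^2\ge4(1-\eta^2)$. ∎

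### A.2 Proof of Theorem 2(a)

We need one more lemma, proved in Appendix B.

**Lemma 7.** *Let $f$ be independent of $y$, let $r$ be bounded, and fix $a\in(0,1)$. There is $c>0$ such that the following holds on (E3) for large $n$. Whenever $\sigma_{\min}(\Theta)\ge a$ and $\|\Theta\|,\|V\|\le1/a$, the points $\Theta^\top z_{y_i}+V^\top f_i\in\mathbb R^k$ have optimal $K$-means cost at least $cn\|V\|^2$.*

Step 1 and (8) did not use (4). Put $\psi=\arctan\tau<\pi/4$. By Lemma 5, every principal angle between $\mathcal G_-$ and $\mathbb R^k\times\{0\}$ is at most $\psi$.

For $\|\Gamma\|\le1$, write $J(\hat Zg-\hat F\Gamma g)=(\Theta g,Vg)$. The vector $\hat Zg-\hat F\Gamma g$ has $\|\cdot\|_n$-norm between $\|g\|$ and $\sqrt2\|g\|$. It makes an angle at most $\pi/4$ with the span of $\hat Z$. By (7), its image makes an angle at most $\pi/4+\psi+o(1)$ with $\mathbb R^k\times\{0\}$. This is bounded away from $\pi/2$. Thus $\sigma_{\min}(\Theta)\ge c$, and Lemma 7 applies to every candidate $\Gamma$.

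By (8), some $\Gamma_0$ gives $V=0$. Its residuals make an angle at most $\psi+o(1)<\pi/4$ with the span of $\hat Z$, so $\|\Gamma_0\|\le1$. The nearest point of the net has $\|V\|=O(n^{-1/2})=O(\sigma)$, and hence cost $O(\sigma^2n)$.

The selected candidate therefore has cost $O(\sigma^2n)$. Removing the noise term in (6) changes the square root of this cost by $O(\sigma\sqrt n)$. Lemma 7 now forces $\|V\|=O(\sigma)$. This gives (9) with $\Theta$ in place of $R$, and Steps 3–5 apply unchanged. ∎

### A.3 Upper bound in Theorem 1(b)

Apply Step 1 to the whole sample. By (5)–(7),
$$|\langle\hat Z,y\rangle_n|=(1+\|T\|^2)^{-1/2}+o(1)\ge(1+\tau^2)^{-1/2}-o(1).$$
Fix $h<(1+\tau^2)^{-1/2}$. For large $n$, the convex set in Algorithm 2 contains $sy$ for a sign $s$. Its point $m$ of smallest norm satisfies $\langle m,sy-m\rangle_n\ge0$. Hence
$$\langle m,sy\rangle_n\ge\|m\|_n^2\ge\langle\hat Z,m\rangle_n^2\ge h^2.$$
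After rounding, the expected fraction of disagreements with $sy$ is at most $(1-h^2)/2$. As $h\uparrow(1+\tau^2)^{-1/2}$, this tends to $\tau^2/(2(1+\tau^2))$. ∎

### A.4 Lower bounds

**Two models with the same data.** Let $r=k=K-1$. Choose $z_j\in\mathbb R^k$ with $\mathbb Ez_y=0$ and $\mathbb Ez_yz_y^\top=I_k$. These vectors satisfy $\|z_j-z_l\|^2=1/p_j+1/p_l\ge4$. Put
$$\varphi=2\arctan\tau,\qquad q=1-\cos\varphi=\frac{2\tau^2}{1+\tau^2}.$$
Let $y'=y$ with probability $1-q$. Otherwise draw $y'$ independently from the law of $y$. The pair $(y,y')$ is exchangeable. Define
$$f=\frac{z_{y'}-z_y\cos\varphi}{\sin\varphi},\qquad f'=\frac{z_y-z_{y'}\cos\varphi}{\sin\varphi}.$$
Since $\mathbb E[z_{y'}\mid y]=z_y\cos\varphi$, we have $\mathbb E[f\mid y]=0$ and $\mathbb Eff^\top=I_k$.

Choose $u,b\in\mathbb R^2$ with $\|u\|=1$, $\|b\|^2=\rho$ and $u^\top b=-\eta\sqrt\rho$. In $\mathbb R^{2k}\subseteq\mathbb R^d$, set $\mu_j=u\otimes z_j$ and $B=b\otimes I_k$. Take independent $\mathcal N(0,\sigma^2I_d)$ noise. Assumption 2 holds with equalities, and
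$$\mu_y+Bf=a_1\otimes z_y+a_2\otimes z_{y'},\qquad a_1=u-b\cot\varphi,\qquad a_2=b/\sin\varphi.$$
By (1), $2\cot\varphi=1/\tau-\tau=(\rho-1)/(\eta\sqrt\rho)$. Therefore
$$\|a_1\|^2=1+2\eta\sqrt\rho\cot\varphi+\rho\cot^2\varphi=\rho(1+\cot^2\varphi)=\|a_2\|^2.$$
Let $O$ be the reflection of $\mathbb R^2$ that exchanges $a_1$ and $a_2$. Then
$$\mu_y+Bf=(Ou)\otimes z_{y'}+(Ob)\otimes f'.$$
The right side is a reflected copy of the first model. It has labels $y'$ and exactly the same observations.

For every permutation $\pi$, we have $\mathbb P(y'=\pi(y))\le1-q+q\sum_jp_j^2$. The triangle inequality for $\mathcal M$ and the law of large numbers give, for every procedure,
$$\max\{\mathbb E\mathcal M(\hat y,y),\ \mathbb E\mathcal M(\hat y,y')\}\ge\tfrac12\mathbb E\mathcal M(y,y')\ge\frac q2\Big(1-\sum_jp_j^2\Big)-o(1). \tag{10}$$
It remains to check the conditions on the factor law.

**Theorem 1(b).** Here $yf=(yy'-\cos\varphi)/\sin\varphi$ is independent of $y$ and takes the values $\tau$ and $-1/\tau$. Its third moment is $\tau-1/\tau$. Write $\tau=e^{-s}$. The hypothesis $\eta\ge\eta_*$ says that $1/\tau-\tau=2\sinh s\le\kappa_*$. Thus (2) holds and $s\le t(\nu)$.

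The inequality of Kearns and Saul (1998), proved in full by Berend and Kontorovich (2013), states that a centered Bernoulli$(a)$ variable lies in
$$\mathsf{SG}\Big(\frac{1-2a}{2\log((1-a)/a)}\Big).$$
Take $a=1/(1+e^{2s})$ and standardize. This gives $yf\in\mathsf{SG}(\sinh(2s)/(2s))\subseteq\mathsf{SG}(\nu^2)$.

If $r>1$, append $r-1$ independent standard Gaussian factors, with loadings of length $\sqrt\rho$ in new perpendicular directions. All conditions are preserved. The bound (10) equals $\tau^2/(2(1+\tau^2))-o(1)$. ∎

**Theorem 2(c).** We have $\operatorname{Cov}(z_{y'}\mid y)\succeq qI$ and $\sin^2\varphi=q(2-q)$. Hence $\operatorname{Cov}(f\mid y)\succeq I/2$.

Fix a unit vector $v$ and condition on $y$. The variable $\zeta=v^\top(z_{y'}-z_y)$ satisfies $\zeta^2\le4/p$, and it is nonzero with probability at most $q$. Therefore
$$\mathbb E\exp\big\{\tfrac p4\zeta^2\log(1+1/q)\big\}\le2.$$
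Centering $\zeta$ and dividing by $\sin\varphi$ shows that $f$ is conditionally sub-Gaussian with parameter $C/(pq\log(1+1/q))$. Since $\tau^2\le q\le2\tau^2$, this is at most $\nu^2$ under the stated hypothesis. Now apply (10). ∎

**Theorem 1(a).** Take independent standard Gaussian factors, $\mathcal N(0,\sigma^2I_d)$ noise, $B=\sqrt\rho\,U$ and $\|U^\top\mu\|=\eta$. With known parameters, the Bayes error for one label is $\Phi(-\sqrt{\mathsf S})$, where
$$\mathsf S=\mu^\top(BB^\top+\sigma^2I)^{-1}\mu\le(1-\eta^2)/\sigma^2+1.$$
For each $i\le n/2$, the product $\hat y_{2i-1}\hat y_{2i}y_{2i}$ is a guess for $y_{2i-1}$. It is wrong with at least the Bayes probability. When it is wrong, one point of the pair is mislabeled under either permutation. Hence $\mathcal R_n\ge\frac13\Phi(-\sqrt{\mathsf S})$, which has the required exponent. ∎

### A.5 Proof of Proposition 4

The covariance $AA^\top+\sigma^2I$ has two simple leading eigenvalues, separated by fixed gaps from each other and from the rest. Since $d=o(n)$, the sample covariances of both halves converge to it in operator norm. FASC removes the leading direction of one half and keeps the leading remaining direction of the other. Up to sign, it therefore thresholds $\hat w^\top x$, where $\hat w-w\to0$ in probability and $w$ is the second eigenvector.

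The vector $A^\top w$ lies in $\mathcal G_-$, so by Lemma 5 it is proportional to $(1,\pm\tau)$. Thus $\hat w^\top x$, for a new observation, is proportional to $y$ plus independent Gaussian noise of variance at least $\tau^2-o_{\mathbb P}(1)$. Every threshold rule on it has error at least $\Phi(-1/\tau)-o_{\mathbb P}(1)$. Within each cluster, empirical frequencies of half-spaces converge uniformly because $d=o(n)$. This transfers the bound to the sample.

Finally, (1) gives $1/\tau\le1+\sqrt\rho/\eta\le2\sqrt\rho/\eta$. ∎

## Appendix B: Technical results

### B.1 Proof of Lemma 5

Assumption 2 gives
$$\|Ng+Bv\|^2\ge(1-\eta)(\|Ng\|^2+\|Bv\|^2)\ge(1-\eta)c_0\|(g,v)\|^2.$$
The Rayleigh quotient of $G$ is at most $1$ on $\mathbb R^k\times\{0\}$ and at least $\rho$ on $\{0\}\times\mathbb R^r$. The eigenvalue bounds follow from the min–max principle. Moreover, $\mathcal G_-$ contains no nonzero vector $(0,v)$. It is therefore a graph $\{(g,-Tg)\}$, and $\mathcal G_+$ is its orthogonal complement.

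Suppose that $a=\|T\|>0$. Choose unit vectors with $Tg=av$ and $T^\top v=ag$. The vectors $(g,-av)\in\mathcal G_-$ and $(ag,v)\in\mathcal G_+$ are orthogonal, both in the usual inner product and in that of $G$. Let $\lambda_-<\lambda_+$ be their Rayleigh quotients. Expanding $(g,0)$ and $(0,v)$ in these two vectors gives
$$0<\|Bv\|^2-\|Ng\|^2=(\lambda_+-\lambda_-)\frac{1-a^2}{1+a^2}.$$
Thus $a<1$. Their $G$-orthogonality reads
$$a\big(\|Bv\|^2-\|Ng\|^2\big)=(1-a^2)\langle Ng,Bv\rangle\le(1-a^2)\,\eta\,\|Ng\|\|Bv\|.$$
Since $\|Bv\|/\|Ng\|\ge\sqrt\rho$, we obtain $1/a-a\ge(\sqrt\rho-1/\sqrt\rho)/\eta$. This means $a\le\tau$. In the stated equality case, $G$ is not diagonal, so $a>0$, and both of the last two inequalities are equalities. ∎

### B.2 Proof of Lemma 6

The admissible laws form a weakly compact set, since the sub-Gaussian bound gives tightness and uniform integrability of all moments. The probability of $(\beta,\infty)$ is lower semicontinuous. It therefore suffices to show that no admissible $\xi$ satisfies $\xi\le\beta$ almost surely.

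Suppose one does. Let $\zeta$ take the values $\beta$ and $-1/\beta$, with mean zero and hence variance one. Given a smooth function $\phi$ with $\phi'''\le0$, let $Q$ be the quadratic that agrees with $\phi$ at $\beta$, and agrees with it to first order at $-1/\beta$. The interpolation remainder is
$$\phi(x)-Q(x)=\tfrac16\phi'''(x_*)(x-\beta)(x+1/\beta)^2$$
for some $x_*$. It is nonnegative when $x\le\beta$. Consequently
$$\mathbb E\phi(\xi)\ge\mathbb EQ(\xi)=\mathbb EQ(\zeta)=\mathbb E\phi(\zeta).$$

Taking $\phi(x)=-x^3$ gives $\kappa\ge1/\beta-\beta$.

Next write $\beta=e^{-s}$, and take $\phi(x)=e^{-\lambda x}$ with $\lambda=2s/\cosh s$. Direct calculation gives $\mathbb Ee^{-\lambda\zeta}=e^{2s\tanh s}$. Hence $\nu^2\lambda^2/2\ge2s\tanh s$, that is, $\nu^2\ge\sinh(2s)/(2s)$. It follows that $s\le t(\nu)$, so $1/\beta-\beta\le2\sinh t(\nu)$.

The two conclusions together contradict the hypothesis on $\beta$. ∎

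### B.3 Proof of Lemma 7

Suppose the claim fails. Then there is a sequence of models, samples satisfying (E3), and matrices with $V\ne0$, along which the cost is $o(n\|V\|^2)$. Pass to a subsequence on which $\Theta$, the $z_j$, the $p_j$ and the law of $f$ converge, and on which $V/\|V\|\to V_0$ and $\|V\|\to s$.

By (E3) and the Cramér–Wold theorem, the empirical law of $(z_y,f)$ has the same limit as its true law. In the limit, $\Theta^\top z_y$ has $K$ distinct atoms and is independent of $f$. Uniform integrability preserves $\operatorname{Cov}(f)=I$, so $V_0^\top f$ has at least two support points.

If $s>0$, the support of $\Theta^\top z_y+sV_0^\top f$ contains two different translates of a $K$-point set. It has at least $K+1$ points. The cost is then at least $cn$, a contradiction.

If $s=0$, the cost is $o(n)$, so the $K$ centers converge to the $K$ atoms, one to each. All points of the first cluster with $f_i$ in a fixed bounded set are eventually served by the same center. Among them are two groups, each of size at least $cn$, with $V_0^\top f_i$ near two different support points. These groups are at distance at least $c\|V\|$ from each other. One of them contributes at least $c'n\|V\|^2$ to the cost, again a contradiction. ∎
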